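# Optimal Cost for General Caching with Write-Backs Under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In general caching with write-backs, every page has a size, a cost for loading it, and a cost for writing it back after it has been modified. The goal is to serve a known sequence of reads and writes as cheaply as possible with a cache of size $M$. This problem is Max-SNP-hard. We show that a little extra memory removes the hardness. For every constant $\delta>0$, we give a randomized polynomial time algorithm that uses a cache of size $(1+\delta)M$ and, with high probability, pays at most the *optimal* cost for size $M$. All sizes and costs are arbitrary. Cristi and Wiese [STACS 2020] obtained such a guarantee for read-only sequences in which costs equal sizes.

The proof has two parts. If only $O(\log n)$ pages fit into the cache, we show that polynomially many cache contents suffice. We then reduce arbitrary sizes to this case by sampling the tiny pages.

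**Keywords and phrases** General caching, write-backs, unsplittable flow, resource augmentation

## 1 Introduction

In offline caching we are given requests $q_1,\dots,q_T$ to pages and a cache size $M$. A *schedule* is a sequence of sets of pages $C_1,\dots,C_T$ such that $C_t$ contains $q_t$ and fits into the cache. If all pages are alike, Belady's rule minimizes the number of loads [5]. In *general caching*, each page $q$ has its own size $p_q\le M$ and loading cost $c_q\ge 0$. This problem is strongly NP-hard [7] and admits a 4-approximation [3].

Cristi and Wiese [9] showed that when $c_q=p_q$ for all pages, the hardness rests on the exact value of $M$. With a cache of size $(1+\delta)M$, one can match the optimal cost for size $M$ in polynomial time. They asked whether this remains true for arbitrary costs.

We study this question in a richer model, in which each request is either a *read* or a *write*. A modified page must be written back when it leaves the cache or the sequence ends, at a cost $c'_q\ge0$. Formally, a *stay* of $q$ is a maximal interval of times $t$ with $q\in C_t$. Each stay costs $c_q$, plus $c'_q$ if it contains a write to $q$. We minimize the total cost of all stays.

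For equal sizes, this is essentially the local register allocation problem, which goes back to Horwitz, Karp, Miller and Winograd [14]. That case is already NP-hard and has a 2-approximation [10]. Beckmann, Gibbons, Haeupler and McGuffey [4] proved that caching with write-backs is Max-SNP-hard. In contrast, the read-only problem has a quasi-polynomial time approximation scheme for quasi-polynomially bounded data [13]. For write-backs with arbitrary sizes and a cache of size $(1+\delta)M$, the best constant ratio we know of is $O(1/\delta)$, achieved by the online algorithm in [4].

### 1.1 Our Contribution

We show that the optimal cost can be matched even with write-backs. Throughout, $n$ denotes the input length.

▶ **Theorem 1.** *For any constant $\delta>0$ there is a randomized polynomial time algorithm for general caching with write-backs that outputs a schedule for a cache of size $(1+\delta)M$. With probability at least $1-2^{-n}$, its cost is at most the optimal cost for size $M$.*

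The case without writes answers the caching part of the question in [9], by a randomized algorithm. Most of our work concerns the writes.

We model them by an extension of Unsplittable Flow on a Path (UFP) that we call *chained UFP*. The edges of the path are the times $1,\dots,T$, with capacities $0\le u_t\le M$. Each *chain* $i$ has a size $p_i>0$, a bonus $b_i\geq 0$, and an interval $I_i$ of times. This interval is partitioned into subintervals called *tasks*, and each task $s$ has a weight $w_s\ge0$. A *pattern* of $i$ is a set $A$ of its tasks. It is *complete* if it contains all of them. We set
$$v_i(A)=\sum_{s\in A}w_s+b_i\cdot\mathbb 1[A\text{ is complete}].$$
A solution $S$ selects a pattern $S_i$ for each chain and has profit $\sum_ip_iv_i(S_i)$. We denote by $\mathrm{load}_t(S)$ the total size of the chains that have a selected task containing $t$. The optimal solution $OPT$ maximizes the profit subject to $\mathrm{load}_t\le u_t$ for all $t$.

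▶ **Theorem 2.** *For any constant $\delta>0$ there is a randomized polynomial time algorithm for chained UFP that outputs a solution with $\mathrm{load}_t\le u_t+\delta M$ for all $t$. With probability at least $1-2^{-n}$, its profit is at least that of $OPT$.*

Bonuses obstruct the two usual ways of handling small tasks. The first is to approximate their load by monotone staircases. But if some tasks of a chain are selected anyway, then completing the chain adds load on an arbitrary set of times.

The second is to round the natural linear program. Consider $2h$ chains of size 1 and bonus 1, one time for each set of $h$ chains, and capacity $3h/2$. Every chain has one task per time. This task has a huge weight if the chain belongs to the corresponding set, and weight 0 otherwise. A fractional solution takes all heavy tasks and completes each chain with probability $1/2$. An integral solution of the same profit needs capacity $2h$. So augmentation by a factor below $4/3$ does not close the gap, however small the sizes are relative to $M$.

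We proceed in three steps. In Section 2 we compute prices for the times and show that extra capacity yields a definite gain in profit. As in [9], this gain pays for all later losses.

In Section 3 we assume that all sizes are $\Omega(M/\log n)$. We replace most of an optimal solution by items from short lists. A learning procedure identifies the chains that must not be replaced, and it describes those present at any one time with $O(\log n)$ bits in total. A dynamic program can then try all resulting cache contents.

In Section 4 we replace the tiny chains by a random sample. We prove that the sample does not noticeably overestimate their profit, whatever capacities the other chains leave for them.

### 1.2 Other related work

Albers, Arora and Khanna [1] studied general caching with extra memory, and the translation to intervals is from [1, 3]. UFP has a PTAS [11], and an earlier one was known under resource augmentation [12]. Cost-preserving rounding with additive overload has been studied for single-source unsplittable flow [16]. For randomized online algorithms with write-backs, see [2].

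We use several known ideas. Lemma 4 is a case of Topkis's monotonicity theorem [20], and our shifted grids follow [6]. The learning procedure combines the weight updates of Winnow [17] with the idea of containers [15]. The sampling argument uses symmetrization and contraction, as in $\ell_1$ row sampling [8]. Its local descriptions resemble q-digests [19].

## 2 Chains and prices

▶ **Lemma 3.** *Theorem 2 implies Theorem 1.*

**Proof.** Set $u_t=M$. For each requested page $q$, cut $\{1,\dots,T\}$ after each write to $q$. The parts are chains of size $p_q$. Each request to $q$ is a task by itself, and each maximal run of other times is a task that we call a *gap*.

A gap between two requests gets weight $c_q/p_q$. A chain that starts right after a write and ends with a write gets bonus $c'_q/p_q$. Other gaps and chains get 0. Each request task gets a profit larger than all these profits together, so any solution that is as good as $OPT$ contains all request tasks.

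Given a schedule, select the tasks throughout which the page is cached. Two consecutive requests to $q$ lie in different stays exactly if there is an unselected gap between them. Two consecutive writes lie in different stays exactly if the chain between them is incomplete. Hence the cost is at least a fixed constant minus the profit.

Conversely, given a solution with all request tasks, cache each page exactly during its selected tasks. Every stay then contains a request, so the cost equals that constant minus the profit. If the computed solution misses a request task, we output $C_t=\{q_t\}$. ◀

We assume that $1/\delta$ is an integer and set $\epsilon=\delta/22$. A second constant $\gamma\le\epsilon/18$, with $1/\gamma$ integral, will be fixed in Section 4. By padding, $T$ is a power of two and $2\le T\le n$. Logarithms have base 2. A chain is *large* if $p_i>\epsilon M$ and *small* otherwise.

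A *fractional solution* chooses a random pattern for each chain. Maximizing the expected profit subject to expected loads at most $a_t$ is a linear program of polynomial size. It has a variable $x_s\in[0,1]$ for each task and a variable $x_i\le\min_{s}x_s$ for each bonus. Patterns are recovered by comparing the $x_s$ with a uniform threshold.

For *prices* $y\in\mathbb R^T_{\ge0}$, let $y(A)$ be the total price of the times covered by $A$. A pattern is *$y$-optimal* if it maximizes $v_i(A)-y(A)$. By LP duality there are prices $y$ such that the optimum equals
$$\sum_ta_ty_t+\sum_ip_i\max_A\big(v_i(A)-y(A)\big).$$
An optimal fractional solution uses only $y$-optimal patterns and has expected load $a_t$ wherever $y_t>0$. Taking a vertex of the dual, we may assume that $y$ has encoding length polynomial in $n$, regardless of $a$.

▶ **Lemma 4.** *If $z\ge y$, then an inclusion-minimal $z$-optimal pattern $A$ of a chain is contained in each of its $y$-optimal patterns $A'$.*

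**Proof.** The function $v_i$ is supermodular, so
$$v_i(A)-v_i(A\cap A')\le v_i(A\cup A')-v_i(A')\le y(A\setminus A')\le z(A\setminus A').$$
Thus $A\cap A'$ is $z$-optimal as well, and it equals $A$ by minimality. ◀

We solve the LP for the small chains with all capacities equal to $2M$. From now on, $y$ denotes the resulting prices and $Y=\sum_ty_t$. For each small chain let $U_i$ be its minimal $y$-optimal pattern. This is either $\{s:w_s>y(s)\}$ or the complete pattern. For large chains let $U_i=\emptyset$. By Lemma 4, all loads of $U$ are at most $2M$. We define the *value* of a solution as its profit minus a constant:
$$\mathrm{val}(S)=\sum_ip_i\big(v_i(S_i)-v_i(U_i)\big).$$

There are two kinds of *items*: single tasks of small chains, and whole small chains. An item $J$ has the size $p_J$ of its chain. It is *closed* if all its tasks lie in $U$, and *open* otherwise. We set $P_s=w_s$ for a task and $P_i=b_i+\sum_{s\notin U_i}w_s$ for a whole chain. Since $U_i$ is $y$-optimal, every pattern $A$ of a small chain $i$ and every open item $J$ satisfy
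$$v_i(A)-v_i(U_i)\le y(A)\qquad\text{and}\qquad P_J\le y(J).\tag{1}$$

▶ **Lemma 5.** *There is a solution with loads at most $u_t+6\epsilon M$ and value at least $\mathrm{val}(OPT)+\epsilon MY/2$.*

**Proof.** Define the *gain* of a whole chain $i$ as the profit added by completing it in $OPT$. The gain of a task $s$ of chain $i$ is $p_iw_s$ if $s\notin OPT_i$, and 0 otherwise.

Let $A_i$ be the random patterns of the LP solution above. We view $A_i$ as one item if it is complete, and as a set of tasks otherwise. Its total gain is
$$p_i\big(v_i(A_i)-v_i(A_i\cap OPT_i)\big)\ge p_i\,y(A_i\setminus OPT_i).$$
In expectation, these terms sum to at least $2MY-MY$. So one of the two kinds of items contributes at least $MY/2$. Let $x_J$ be the probability that an item $J$ of this kind occurs.

For each $c\ge0$, consider the items of this kind with sizes in $(2^{-c-1}\epsilon M,\,2^{-c}\epsilon M]$. Interval matrices are totally unimodular. Hence we can select such items with total gain at least that of $\epsilon x$, using at most $\lceil\epsilon\sum_{J\ni t}x_J\rceil$ of them at each time $t$. Over all $c$, their load is at most $2\epsilon\cdot2M+2\epsilon M$. Adding them to $OPT$ raises the profit by at least their total gain. ◀

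We can therefore afford to lose $O(\gamma)MY$ in each later step.

## 3 Sizes in a logarithmic range

Let $\eta=M/\lceil C\log n\rceil$ for a constant $C\ge1$.

▶ **Theorem 6.** *Suppose that all sizes are at least $\eta$, and that we are given prices $y$ and $y$-optimal patterns $U_i$ for the small chains with loads at most $3M$. In deterministic polynomial time we can compute a solution $S$ with loads at most $u_t+18\epsilon M$ such that*
$$\mathrm{val}(S)\ge\mathrm{val}(S^*)-O(\gamma)MY$$
*for every solution $S^*$ with loads at most $u_t+9\epsilon M$.*

Fix $S^*$ and note that its loads are at most $2M$. Let $S^0$ agree with $S^*$ on the large chains and select $S^*_i\cap U_i$ from each small chain. We describe the rest of $S^*$ by open items that we call *tokens*. If $S_i^*$ is complete and $U_i$ is not, then the whole small chain $i$ is a token. Otherwise, the tasks in $S^*_i\setminus U_i$ are tokens. Then
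$$\mathrm{val}(S^*)=\mathrm{val}(S^0)+\sum_{\text{tokens }J}p_JP_J.\tag{2}$$

We will keep $S^0$ and exchange tokens for items that are easier to guess. Let the *row* $R_t$ be the set of open whole chains whose task at time $t$ lies in $U$. Removing a token in $R_t$ frees no capacity at time $t$. We may therefore exchange only a few tokens from each row.

We use the parameters
$$B=\frac1{\epsilon\gamma},\qquad K=B^3,\qquad\beta=\frac{3BK^2}{\epsilon^2},\qquad N=\frac{KM}{\eta}=O(\log n).$$

### Cells

Lay out the times in order as segments of $[0,1)$, where time $t$ has length $y_t/(2Y)+1/(2T)$. If $Y=0$, use length $1/T$. Let $x_t$ be the midpoint of segment $t$. Each item $J$ becomes an open real interval of length $|J|\geq 1/(2T)$. For open items, (1) gives $P_J\le2Y|J|$. We call $p_J|J|$ the *area* of $J$. The tokens have total area at most $2M$.

A *shift* is a number $a\in\{0,\frac1{B-1},\dots,\frac{B-2}{B-1}\}$. For $j\geq0$, the grid $B^{1-j}(a+\mathbb Z)$ divides the line into half-open *cells of level $j$*. The grids are nested because $(B-1)a$ is an integer. A *branch* is a possibly empty sequence of nested cells of levels $0,1,\dots,j$.

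An open item has level $j$ if $B^{-j-1}<|J|\le B^{-j}$. So only $O(\log n)$ levels occur, and we end all branches at the last of them. An item is *cut* if it contains a grid point of its level. Otherwise it *belongs* to the cell of its level that contains it, whose length is less than $B^2|J|$. Its *end cells* are the cells of level $j+3$ that contain its two endpoints. They have length less than $|J|/B$.

The level-$j$ grids of the $B-1$ shifts are disjoint, and their union has spacing greater than $B^{-j}$. Hence each item is cut for at most one shift. We fix a shift for which the cut tokens have area at most $2M/(B-1)\le\gamma M$, and we discard these tokens.

### Marking the tokens that must stay

Each row has a weight, initially 1. We process the cells from the top down, each starting with the weights left by its parent. In a cell we scan, in a fixed order, those of its items that lie in some row.

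When we scan $J$, let $f_J>0$ be the fraction of the total weight that lies on rows containing $J$, and let $d_J=\lfloor\log(1/f_J)\rfloor$. If we *mark* $J$, we multiply the weights of these rows by $2^{d_J}$. Otherwise we halve them. The *likelihood* of the decisions along a branch is
$$\prod_{J\text{ marked}}\frac{f_J}2\ \prod_{J\text{ scanned, not marked}}\Big(1-\frac{f_J}2\Big).$$
It can be computed from the decisions alone, without knowing $S^*$.

For the analysis we make the decisions as follows. Only tokens are marked. A scanned token is marked if $d_J\le\beta p_J/\eta$. Otherwise it is marked with probability $\beta p_J/(\eta d_J)$.

▶ **Lemma 7.** *Consider a branch whose tokens have total size at most $KM$. With probability at least $1-2/B$, both of the following hold:*

1. *In every row, the unmarked tokens of the branch have total size at most $2\epsilon M$.*
2. *The likelihood is at least $2^{-(B\beta+4)N}$.*

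**Proof.** The branch has at most $N$ tokens, and each row has at most $3M/\eta\le N$ items. Marking an item at most doubles the total weight. Not marking it multiplies the total weight by $1-f_J/2$. Each row is halved at most $N$ times. Therefore, for every row $R$,
$$\prod_{J\text{ scanned, not marked}}\Big(1-\frac{f_J}2\Big)\ge2^{-2N}\qquad\text{and}\qquad\sum_{J\in R\text{ marked}}d_J\le\log T+2N\le3N.\tag{3}$$

Given the past, a scanned token contributes $\min\{d_J,\beta p_J/\eta\}$ in expectation to $\sum_{J\text{ marked}}d_J$. So this sum exceeds $B\beta N$ with probability at most $1/B$. If it does not, the second claim follows from (3) and $f_J/2\ge2^{-d_J-2}$.

Whenever a scanned token can remain unmarked, its expected contribution is exactly $\beta p_J/\eta$. By (3), the unmarked tokens in any fixed row thus have expected total size at most $3N\eta/\beta=3KM/\beta$.

To handle all rows at once, we choose a few of them greedily. As long as some row contains tokens of the branch of total size more than $\epsilon M$ that lie in no chosen row, we choose that row. This selects at most $K/\epsilon$ rows, independently of the marks. By Markov's inequality, their unmarked tokens have total size more than $\epsilon M$ with probability at most $3K^2/(\epsilon^2\beta)=1/B$. Outside the chosen rows, each row contains tokens of total size at most $\epsilon M$. This gives the first claim. ◀

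We call a cell $Q$ *bad* if one of the following holds, and *good* otherwise:

- (a) The tokens of the branch ending in $Q$ have total size more than $KM$.
- (b) The tokens with an end cell containing $Q$ have total size more than $\epsilon M$.
- (c) The branch ending in $Q$ violates one of the two claims in Lemma 7.

All subcells of a bad cell are bad.

▶ **Lemma 8.** *For some outcome of the marking, the tokens belonging to bad cells have total area at most $16\gamma M$.*

**Proof.** We bound the measure of the points of $[0,1)$ that lie in bad cells. Summing size times cell length over all tokens gives at most $2B^2M$. So (a) accounts for measure at most $2B^2/K=2/B$. The same sum for end cells is at most $4M/B$, so (b) accounts for at most $4/(\epsilon B)$.

For each remaining point we apply Lemma 7 to the branch of all cells containing it. This shows that (c) adds measure at most $2/B$ in expectation. For some outcome the total measure is thus at most $8\gamma$. The tokens over any point have total size at most $2M$. ◀

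We fix such an outcome and discard the tokens of bad cells. Together with the cut tokens, this removes at most $34\gamma MY$ from (2).

### Nice solutions

Consider a cell of level $j$ whose tokens have total size $\mu$. Its *cut points* are the grid points of level $j+3$ in its closure, together with at most $2\mu/(\epsilon M)$ *extra* points. To choose these, we sweep over the endpoints of its tokens and add up their sizes. Whenever the sum exceeds $\epsilon M$, we take the current point and reset the sum.

The *hull* of an item of the cell is the open interval obtained by extending the item outward to the nearest cut points. Its *class* is $\lfloor\log_{1+\epsilon}(p_J/\eta)\rfloor$. Items of the same cell, hull, kind and class form a *group*. Given a number $m_\Gamma$ for a group $\Gamma$, its *shortlist* consists of its $\min\{|\Gamma|,Bm_\Gamma\}$ items with largest $p_JP_J$, with ties broken in a fixed way.

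▶ **Definition 9.** *A* certificate *for a time $t$ consists of*

- *a shift and a branch of cells containing $x_t$,*
- *at most $2K/\epsilon$ extra cut points in total for these cells, each a segment boundary,*
- *integers $m_\Gamma\ge0$ for the resulting groups with $\sum_\Gamma m_\Gamma(1+\epsilon)^{\mathrm{class}(\Gamma)}\le N$, and*
- *marking decisions along the branch with likelihood at least $2^{-(B\beta+4)N}$.*

*Its* container *consists of the chains with a marked or shortlisted item and the chains whose task at $t$ lies in $U$. A solution is* nice *if, for each $t$, the small chains it uses at $t$ all lie in the container of some certificate for $t$.*

▶ **Lemma 10.** *There is a nice solution $S$ with $\mathrm{load}_t(S)\le\mathrm{load}_t(S^*)+9\epsilon M$ for all $t$ and $\mathrm{val}(S)\ge\mathrm{val}(S^*)-O(\gamma)MY$.*

**Proof.** For each group of a good cell, let $m_\Gamma$ be its number of tokens. We keep the tokens that are marked or shortlisted. If other tokens remain, the shortlist contains at least $(B-1)m_\Gamma$ items that are not tokens. We replace the remaining tokens by a uniformly random injection into these items, independently for each group.

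Let $S$ consist of $S^0$ and the tasks of all kept and new items. The good cells containing $x_t$ provide a certificate for $t$, so $S$ is nice.

*Value.* Each new item has at least the product $p_JP_J$ of the token it replaces. The sum of these products over the kept and new items is a lower bound on $\mathrm{val}(S)-\mathrm{val}(S^0)$, except that we must subtract $p_iw_s$ whenever both a task $s$ and its whole chain $i$ occur.

If the whole chain is not a token, it occurs with probability at most $1/(B-1)$, independently of $s$, and we charge the loss to $s$. If it is a kept token, then $s$ is not a token and occurs with probability at most $1/(B-1)$. We then charge the loss to the chain, using $\sum_{s\notin U_i}w_s\le P_i$. In expectation we lose at most a $1/(B-1)$ fraction of the sum. The sum in (2) is at most $2MY$, so some outcome has the claimed value.

*Load.* Fix $t$ and let $Q$ be the last good cell containing $x_t$. If there is none, no new item contains $t$ and we are done. Otherwise, each new item containing $t$ replaces a token whose hull contains $x_t$, and it is larger by a factor of at most $1+\epsilon$. There are three types of such tokens.

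1. Tokens that contain $t$ and are not in $R_t$. Removing them frees their size at $t$, and their total size is at most $2M$.
2. Tokens in $R_t$. They are unmarked, so their total size is at most $2\epsilon M$ because $Q$ does not satisfy (c).
3. Tokens that do not contain $t$. For such a token, $x_t$ and one of its endpoints lie strictly between the same two consecutive cut points. By the choice of the extra points, each of the last three cells up to $Q$ contributes size at most $\epsilon M$. The tokens from earlier cells have an end cell containing $Q$. They contribute at most $\epsilon M$ because $Q$ does not satisfy (b).

The load thus grows by at most $\epsilon\cdot2M+(1+\epsilon)\cdot6\epsilon M\le9\epsilon M$. ◀

### The algorithm

The next lemma completes the proof of Theorem 6.

▶ **Lemma 11.** *A most profitable nice solution with loads at most $u_t+18\epsilon M$ can be computed in polynomial time.*

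**Proof.** We first list all certificates for each $t$. There are polynomially many choices for the shift, the branch and the extra cut points.

Each cell has constantly many combinations of hull and kind. To encode the numbers $m_\Gamma$, we go through these combinations and write each class in unary, $m_\Gamma$ times. Since $c+1\le(1+\epsilon)^c/\epsilon$, this takes $O(\log n)$ symbols.

The likelihoods of all decision sequences of a given length sum to 1, and extending a sequence lowers its likelihood. So we can build all sequences above the threshold step by step, keeping at most $2^{(B\beta+4)N}=n^{O(1)}$ of them.

Each mark contributes a factor of at most $1/2$ to the likelihood, so each container has $O(\log n)$ chains. At most $2/\epsilon$ large chains are used at any time. Hence we can list polynomially many candidates for the set of chains used at $t$. We keep those that respect the load bound.

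A state of the dynamic program consists of $t$, such a set, and the subset of its chains in which all tasks so far were selected. Consecutive states must agree on every task containing both times, and they must update the subset correctly. Profit is collected when a task or a chain ends. A best solution is a longest path in this acyclic graph of polynomial size. ◀

## 4 Reducing to a logarithmic range of sizes

We now allow arbitrary sizes. We choose $C\geq 1/\epsilon$ large enough for the lemmas below, depending on $\gamma$. A chain is *tiny* if $p_i<\eta$.

The *sampled instance* keeps each tiny chain independently with probability $p_i/\eta$ and raises its size to $\eta$. Let $\chi_i\in\{0,1\}$ indicate whether chain $i$ is kept. All weights and bonuses, all other chains, and $y$ and $U$ stay unchanged. Loads and values always refer to the sizes of the instance at hand.

The first lemma transfers a fixed solution to the sample. It also rounds fractional solutions.

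▶ **Lemma 12.** *Suppose that each tiny chain $i$ draws a size in $[0,\eta]$ with mean $p_i$ and a pattern $A_i$, with all draws independent. Let $a_t\le2M$ be the expected loads and $V$ the expected value. Replace each $A_i$ by $A_i\cup U_i$, independently with probability $\epsilon$. With probability at least $\gamma/4$, the result has loads at most $a_t+3\epsilon M$ and value at least $V-4\gamma MY$.*

**Proof.** Let $F=\sum_ip_i\,\mathbb E[v_i(U_i)-v_i(U_i\cap A_i)]\ge0$. By supermodularity, the replacement raises the expected value to at least $V+\epsilon F$. It raises each expected load by at most $2\epsilon M$.

Write the resulting value as $\sum_ty_t\,\mathrm{load}_t-\Lambda$. Then $\Lambda\ge0$ by (1), and $\mathbb E\Lambda\le3MY+F$. By Markov's inequality, $\Lambda\le(1+\gamma)\mathbb E\Lambda$ with probability at least $\gamma/2$. By Chernoff bounds, all loads are within $\gamma M$ of their means except with probability $2Te^{-\Omega(\gamma^2M/\eta)}\le\gamma/4$. If both events occur, the value is at least $V+\epsilon F-\gamma MY-\gamma(3MY+F)$. ◀

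The opposite direction is harder, since the dynamic program picks its solution after seeing the sample.

▶ **Lemma 13.** *With probability at least $1-\gamma/16$, the following holds for all solutions $S$ of the sampled tiny chains and all capacities $a$ with $\mathrm{load}_t(S)+\epsilon M\le a_t\le2M$. The original tiny chains have a fractional solution for $a$ with value at least $\mathrm{val}(S)-18\gamma MY$.*

We prove this lemma in Section 4.1.

### The algorithm

**Proof of Theorem 2.** We compute $y$ and $U$ and then run the following trial.

1. Draw the sampled instance. Stop if some load of $U$ in it exceeds $3M$.
2. Apply Theorem 6 to it, obtaining $S$, and keep $S$ on the chains that are not tiny.
3. Let $a_t$ be $u_t+19\epsilon M$ minus the load of the kept part. Solve the LP for the original tiny chains with capacities $a$.
4. Round this fractional solution as in Lemma 12, using the original sizes.

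For the analysis, apply Lemma 12 with sizes $\chi_i\eta$ to the tiny chains of the solution from Lemma 5. With probability at least $\gamma/4$, the sampled instance has a solution with loads at most $u_t+9\epsilon M$ and value at least $\mathrm{val}(OPT)+(\epsilon/2-4\gamma)MY$. By Chernoff bounds, step 1 stops with probability at most $\gamma/16$. Lemma 13 fails with probability at most $\gamma/16$. Given the earlier steps, step 4 succeeds with probability at least $\gamma/4$.

So with probability at least $\gamma^2/32$, the trial yields loads at most $u_t+22\epsilon M=u_t+\delta M$ and value at least
$$\mathrm{val}(OPT)+\big(\epsilon/2-O(\gamma)\big)MY.$$
We fix $\gamma$ so that the bracket is nonnegative. We run $O(n/\gamma^2)$ trials and output the best result within the load bounds, or the empty solution if there is none. ◀

### 4.1 The sample is accurate for all prices

In this subsection, $i$ ranges over the tiny chains. For prices $z$, let $Z=\sum_tz_t$ and
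$$\pi_i(z)=\max_A\big(v_i(A)-z(A)\big)-v_i(U_i).$$
We call positive rational prices $z$ *admissible* if

- $z_t\ge\gamma y_t$ and $z_t\ge\gamma Z/(2T)$ for all $t$,
- $|\log Z|$ is bounded by a sufficiently large fixed polynomial in $n$, and
- the minimal $z$-optimal patterns of the original tiny chains have loads at most $2M$.

▶ **Lemma 14.** *With probability at least $1-\gamma/16$, all admissible $z$ satisfy*
$$\sum_i\chi_i\eta\,\pi_i\big((1+3\gamma)z\big)\le\sum_ip_i\,\pi_i(z)+\gamma MZ.$$

**Proof of Lemma 13.** Let $y'$ be optimal prices for the LP with capacities $a$, and let $Y'$ be their sum. The optimal value of the LP is $V=\sum_ta_ty'_t+\sum_ip_i\pi_i(y')$. If $Y+Y'=0$, then $V=0\geq\mathrm{val}(S)$ and we are done. Otherwise set
$$z_t=y'_t+\gamma y_t+\gamma(Y+Y')/T.$$
Then $Z\le2(Y+Y')$, and $z$ is admissible by Lemma 4. The vector $(1+3\gamma)z-y'$ is nonnegative with sum at most $8\gamma(Y+Y')$. Lemma 14 and $\pi_i(z)\le\pi_i(y')$ give
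$$\begin{aligned}\mathrm{val}(S)&\le\sum_t(1+3\gamma)z_t\,\mathrm{load}_t(S)+\sum_i\chi_i\eta\,\pi_i\big((1+3\gamma)z\big)\\&\le V-\epsilon MY'+18\gamma M(Y+Y')\ \le\ V+18\gamma MY.\end{aligned}$$ ◀

It remains to prove Lemma 14. Let $m\ge30$ be an integer constant, to be chosen later, and let $\rho=1+\gamma/m$. We first show that, seen from a typical time, the prices have a short description.

▶ **Lemma 15.** *For each admissible $z$ and each time $t$ there is a word $D_t$ of a fixed prefix-free code with the following properties. The pair $(t,D_t)$ determines $h=\lceil\log Z\rceil$ and, for every interval $I\ni t$, an estimate $\tilde z(I)\in[z(I),\rho^3z(I)]$. Moreover, $\sum_tz_t|D_t|\le Z\cdot O_{\gamma,m}(\log n)$.*

**Proof.** Let $\kappa=\gamma/m$. For a dyadic interval $Q$ of times, let $\mathrm{dist}(t,Q)$ be the $z$-price of the smallest interval containing $t$ and $Q$, minus $z(Q)$. Starting from $\{1,\dots,T\}$, halve each non-singleton $Q$ as long as $z(Q)>\kappa\cdot\mathrm{dist}(t,Q)$. This gives a binary tree in which $\{t\}$ is a leaf.

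Extending an interval $I\ni t$ to whole leaves raises its price by at most $2\kappa z(I)$. For each leaf, record the price from $t$ to its far end, rounded up to a power of $\rho$. Here $t$ itself is counted only on the right side. Adding a left and a right record gives the required estimate.

The records form two monotone sequences whose exponents lie in a range of length $O_{\gamma,m}(\log n)$ determined by $h$. We encode $h$ in $O(\log n)$ bits, the tree in $O(1)$ bits per node, and the sequences by their differences in unary.

A fixed $Q$ is halved only for times $t$ of total price at most $(1+2/\kappa)z(Q)$. Since $\sum_Qz(Q)=O(Z\log T)$, the bound on the average length follows. ◀

We also use the following inequality of Maurer [18]. Let $\mathcal Z$ be a countable set, and let $g_i:\mathcal Z\to\mathbb R$ and $\Phi_i:\mathcal Z\to\ell_2$ be finitely many functions with $|g_i(z)-g_i(z')|\le\|\Phi_i(z)-\Phi_i(z')\|_2$ for all $z,z'$. Then
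$$\mathbb E\sup_z\sum_i\tau_ig_i(z)\le\sqrt2\ \mathbb E\sup_z\sum_i\langle\sigma_i,\Phi_i(z)\rangle,\tag{4}$$
where the $\tau_i$ and all coordinates of the $\sigma_i$ are independent uniform signs.

**Proof of Lemma 14.** We smooth $\pi_i$, use (4) to remove the interaction between the tasks of a chain, and then take a union bound over the words of Lemma 15.

*Smoothing.* Write $r^+=\max\{r,0\}$. For an item $J$ and $\xi\ge0$, let $G_J(\xi)=(P_J-\xi)^+$ if $J$ is open and $G_J(\xi)=-\min\{P_J,\xi\}$ if it is closed. Let $\psi(r,H)=\max\{r,H\}-r^+$. This function is 1-Lipschitz in $H$ and vanishes at $H=0$. An optimal pattern is either complete or decides each task separately. Therefore
$$\pi_i(z)=G_i\big(z(I_i)\big)+\psi\Big(P_i-z(I_i),\ \sum_sG_s\big(z(s)\big)\Big).$$
Up to an additive constant, the right-hand side equals $\max\{P_i-z(I_i),\sum_sG_s(z(s))\}$. So it is non-increasing in $z(I_i)$ and in each $z(s)$ separately.

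For $\xi>0$, let $W(\xi)$ be the window of $m$ consecutive integers starting at $\lceil\log_\rho\xi\rceil+m$. Each $j\in W(\xi)$ satisfies $(1+\gamma)\xi\le\rho^j\le(1+3\gamma)\xi$. Define
$$H_i(z)=\sum_sG_s\big((1+\gamma)z(s)\big),\qquad\hat\pi_i(z)=\frac1m\sum_{j\in W(z(I_i))}\Big[G_i(\rho^j)+\psi\big(P_i-\rho^j,H_i(z)\big)\Big].$$
Then $\pi_i((1+3\gamma)z)\le\hat\pi_i(z)\le\pi_i(z)$. Since $2^h\le2Z$, by Markov's inequality it suffices to show that
$$\mathbb E\sup_z\Big(2^{-h}\sum_i(\chi_i\eta-p_i)\,\hat\pi_i(z)\Big)^+\le\frac{\gamma^2M}{32}.\tag{5}$$

*Contraction.* Let $\Phi_i(z)$ be the vector with entries $G_i(\rho^j)/m$ at $(h,j,1)$ and $H_i(z)/m$ at $(h,j,2)$ for each $j\in W(z(I_i))$, and zeros elsewhere.

Each summand of $\hat\pi_i$ is a function of its two entries that vanishes at the origin and is 1-Lipschitz in the $\ell_1$-norm. Vectors with different $h$ have disjoint supports. Hence, between any two admissible price vectors, $2^{-h}\hat\pi_i$ changes by at most the $\ell_1$-distance of the vectors $2^{-h}\Phi_i$. At most $4m$ coordinates are involved, so this is at most $2\sqrt m$ times their $\ell_2$-distance.

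To account for the positive part in (5), we add a point at which all $\hat\pi_i$ and $\Phi_i$ vanish. Standard symmetrization replaces $\chi_i\eta-p_i$ by $\tau_i\chi_i\eta$ at the cost of a factor 2. Applying (4) for fixed $\chi$ then bounds the left-hand side of (5) by
$$O(\sqrt m)\cdot\mathbb E\sup_z\ 2^{-h}\sum_i\chi_i\eta\,\langle\sigma_i,\Phi_i(z)\rangle.\tag{6}$$

*Localization.* Let $t\in I_i$ and let $s$ be the task of $i$ containing $t$. Define the vector $\varphi_{it}$ by the entries
$$\frac{G_i(\rho^j)}{m\,z(I_i)}\ \text{ at }(h,j,1),\qquad\frac{G_s((1+\gamma)z(s))}{m\,z(s)}\ \text{ at }(h,j,2),\qquad\text{for } j\in W(z(I_i)).$$
Then $\Phi_i(z)=\sum_{t\in I_i}z_t\varphi_{it}$. Define $\tilde\varphi_{it}$ in the same way, with the estimates from $D_t$ in place of $z$. Let $r_{it}=1$ if
$$s\in U_i,\qquad\text{or}\qquad w_s>\tilde z(s),\qquad\text{or}\qquad P_i>(1+\gamma/2)\,\tilde z(I_i),$$
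and let $r_{it}=0$ otherwise. Both $\tilde\varphi_{it}$ and $r_{it}$ depend on $z$ only through $D_t$. With $\theta=24/(\gamma m)$, we claim that
$$\|\tilde\varphi_{it}\|_1\le\frac{2r_{it}}\gamma,\qquad\|\varphi_{it}-\tilde\varphi_{it}\|_1\le\theta r_{it},\qquad\sum_tz_t\sum_{i:t\in I_i}p_ir_{it}\le\frac{8MZ}{\gamma^2}.\tag{7}$$

If $r_{it}=0$, then both vectors vanish, because $(1+\gamma/2)\rho^3\le1+\gamma$. In general, each entry has absolute value at most $1/(\gamma m)$. For closed items this follows from $|G_J(\xi)|\le\xi$, and for open items from $P_J\le y(J)\le z(J)/\gamma$. This gives the first bound.

The two windows differ in at most six indices, which affects twelve entries. Each common entry changes by at most $8/m^2$, since $\rho^3\le1+4\gamma/m$ and $G_s$ is 1-Lipschitz. This gives the second bound.

For the third bound, let $A_i$ be the minimal $z$-optimal patterns. Tasks in $U$ contribute at most $2MZ$. Tasks with $w_s>\tilde z(s)$ lie in $A_i$ and also contribute at most $2MZ$. In the remaining case the chain is open, and by (1),
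$$\frac\gamma2\,z(I_i)<P_i-z(I_i)\le\pi_i(z)\le y(A_i)\le\frac{z(A_i)}\gamma.$$
These chains contribute at most $4MZ/\gamma^2$. This proves (7).

*Union bound.* For each pair $(t,D)$ arising from an admissible $z$, and each chain with $t\in I_i$, let
$$X_i=\chi_i\eta\,\big(\langle\sigma_i,\tilde\varphi_{it}\rangle+\theta r_{it}\big).$$
These variables are independent. They satisfy $|X_i|\le3\eta/\gamma$, $\ \mathbb EX_i=\theta p_ir_{it}$ and $\mathbb EX_i^2\le9\eta p_ir_{it}/\gamma^2$. Set $\lambda=\theta\gamma^2/(9\eta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda X_i}\le e^{2\lambda\theta p_ir_{it}}$. Let
$$\Delta=\sup_{t,D}\Big[\sum_{i:t\in I_i}(X_i-2\theta p_ir_{it})-\frac{|D|+\log T}\lambda\Big].$$
Kraft's inequality gives $\mathbb Ee^{\lambda\Delta}\le1$, and hence $\mathbb E\Delta^+\le1/\lambda$.

For a given $z$, we use the pairs $(t,D_t)$ and sum over $t$ with weights $z_t$. By (7) and Lemma 15,
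$$\sum_i\chi_i\eta\,\langle\sigma_i,\Phi_i(z)\rangle\le Z\Big(\Delta^++\frac{16\theta M}{\gamma^2}+O_{\gamma,m}(\eta\log n)\Big).$$
Thus (6) is at most
$$O\Big(\frac{M}{\gamma^3\sqrt m}\Big)+O_{\gamma,m}\Big(\frac MC\Big).$$
Choosing first $m$ and then $C$ large enough proves (5). ◀

## 5 Conclusion and open problems

Although caching with write-backs is Max-SNP-hard, any fixed percentage of extra memory lets a randomized polynomial time algorithm match the optimal cost, for arbitrary sizes and costs. It is essential that the tasks of a chain are consecutive. With bonuses for arbitrary sets of tasks, unit sizes and $M=1$ already express set packing, and augmentation by a factor below 2 changes nothing.

Our algorithm is deterministic when all sizes are $\Omega(M/\log n)$, and we do not know how to derandomize it in general. The exponent of its running time is a large function of $1/\delta$. Also, Theorem 2 measures the overload relative to the largest capacity, and it remains open whether chained UFP admits loads of at most $(1+\delta)u_t$. Finally, it would be interesting to allow several nested levels of bonuses, which would capture multi-level paging [2].
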